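# A short proof of strong convergence

Claude

*Autonomous unpublished manuscript*

Consider a discounted dynamic program with finitely many states, compact actions, continuous primitives, and a unique optimal policy. Morton and Wecker (1977) stated, and Bray (2019) proved, that relative value iteration then converges at every rate above the discount factor times the second-largest eigenvalue modulus of the optimal transition matrix. I give a three-paragraph proof that uses no derivatives, remainder terms, or estimates of matrix products. I also show by example that the bound can fail at the limiting rate itself.

**Keywords.** Dynamic programming, relative value iteration, strong convergence, subdominant eigenvalue.

**JEL classification.** C61, C63.

## 1. Introduction

Strong convergence is easy to prove for a fixed policy. But with a continuum of actions, value iteration may revise its policy forever. Three observations dispose of this difficulty when the states are finite, the actions compact, the primitives continuous, and the optimal policy unique:

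1. Each iteration multiplies the error by the discount factor and by some stochastic matrix.

2. These matrices converge to the optimal transition matrix.

3. In one suitable seminorm, all stochastic matrices near that limit obey the desired bound in a single step.

Each observation has precedents, which I credit in Section 3.2. My contribution is to combine them into an elementary proof of the whole of Bray's (2019) Proposition 3.

## 2. Markov decision process

The model is Bray's (2019), and so is most of the notation. Inequalities and maxima of vectors are entrywise.

1. The states are $1,\dots,m$, with $m\ge 2$, and the discount factor is $\beta\in[0,1)$.

2. Actions lie in a nonempty compact set $A\subset\mathbb R^\ell$. A policy $U\in A^m$ lists one action per state.

3. The utility vector $\pi(U)\in\mathbb R^m$ and the stochastic matrix $Q(U)\in\mathbb R^{m\times m}$ are continuous in $U$. Their $i$th rows depend only on the action in state $i$.

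4. $T_UV\equiv\pi(U)+\beta Q(U)V$ and $TV\equiv\max_U T_UV$. A policy $U$ is *greedy* for $V$ if $T_UV=TV$. Maximizing state by state always yields such a policy.

5. $V^*$ is the solution of Bellman's equation, $TV^*=V^*$. I assume that exactly one policy, $U^*$, is greedy for $V^*$, and I write $Q^*\equiv Q(U^*)$. (Bray assumes uniqueness for every $V$.)

6. $1,\lambda_2,\dots,\lambda_m$ are the eigenvalues of $Q^*$, counted with algebraic multiplicity, and $\lambda\equiv\max_{j\ge2}|\lambda_j|$.

7. $\iota\equiv(1,\dots,1)'$. For $z\in\mathbb C^m$, $\|z\|\equiv\max_i|z_i|$ and $\Delta z\equiv z-z_1\iota$.

8. $Q^*$ is *ergodic* if $(Q^*)^n\to\iota\psi'$ for some probability vector $\psi$. This includes every irreducible aperiodic chain.

## 3. Relative value iteration

### 3.1 *Algorithm*

Value iteration applies $T$ repeatedly. Relative value iteration, due to White (1963), applies $\Delta T$ instead. Because every $Q(U)$ fixes $\iota$,

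$$T(V+c\iota)=TV+\beta c\iota\qquad\text{for all }c\in\mathbb R. \tag{1}$$

Hence the constants subtracted along the way affect only the level, and the $n$th relative iterate is $\Delta T^nV$.

### 3.2 *Strong convergence*

The next proposition compares the two algorithms.

**Proposition 1** (Morton and Wecker (1977), Bray (2019)). *In the model of Section 2, for every $V\in\mathbb R^m$ and every $\gamma>\lambda$,*

$$\|T^nV-V^*\|=O(\beta^n)\quad\text{and}\quad\|\Delta T^nV-\Delta V^*\|=O(\beta^n\gamma^n).$$

*If $Q^*$ is ergodic, then $\lambda<1$.*

So when $Q^*$ is ergodic and $\beta>0$, relative value iteration has a rate strictly below $\beta$. Traditional value iteration does not: by (1), at most one starting point on each line $V+\mathbb R\iota$ has error $o(\beta^n)$.

Bray (2019) found that Morton and Wecker's argument does not account for the changing policy. His repair differentiates $T^t$ with the envelope theorem and compares the resulting product of $t$ matrices with $(Q^*)^t$. It then bounds $\Delta(Q^*)^t$ with the Jordan form, coordinates three thresholds to get a contraction over blocks of $t$ iterations, and sums over the blocks.

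The proof in the Appendix handles one iteration at a time. Write $e_n\equiv T^nV-V^*$.

1. Two optimality inequalities give $e_{n+1}=\beta P_ne_n$ exactly, with $P_n$ stochastic. I take this representation from Mustafin, Olshevsky, and Paschalidis (2024).

2. The usual limit-point argument for a unique maximizer gives $P_n\to Q^*$.

3. I triangularize $Q^*$ in a basis that begins with $\iota$, scale down the off-diagonal entries, and measure a vector by its other $m-1$ coordinates. The scaling is the classical device for fitting a norm to a spectral radius (Horn and Johnson (2013, Lemma 5.6.10)).

In these coordinates, the desired rate follows from $m-1$ strict inequalities on the transition matrix. Strict inequalities survive small perturbations, so the policy's continued movement does no harm.

One can also assemble Proposition 1 from general theorems. Danskin's (1967) theorem differentiates $T$ at $V^*$. After checking that $\Delta Q^*$ has spectral radius $\lambda$, one applies Ostrowski's theorem on attracting fixed points (Ortega and Rheinboldt (1970, Section 10.1)) to $\Delta T$. Akian, Gaubert, and Nussbaum (2016) developed a nonsmooth version of this approach. That route is brief only because the cited theorems do the work. Their standard proofs use the same optimality inequalities, limit-point argument, and fitted norm as mine, and must also estimate a linearization error and carry it between norms. Here the exact recursion leaves no such error, and the choice of basis removes any need to study $\Delta Q^*$.

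The closest direct arguments concern finite action sets. Mustafin, Olshevsky, and Paschalidis (2024) used the gap between the best and second-best actions to obtain a rate below $\beta$, though not the eigenvalue rate. Lee (2026) combined an exact error recursion with a Lyapunov norm on a complement of $\iota$, and obtained the eigenvalue rate once the greedy policy has become exactly optimal. Compact action sets need not provide such a gap or such a date. For related work on products of stochastic matrices, see Federgruen (1977) and Neumann and Schneider (1998).

### 3.3 *Sharpness*

The changing policy can slow convergence by an unbounded factor, so Proposition 1 cannot be extended to $\gamma=\lambda$.

**Proposition 2.** *For each $\beta\in(0,1)$, there is a two-state model with $\lambda=1/2$ and unique greedy policies, and a vector $V$, such that*

$$\|\Delta T_{U^*}^nV-\Delta V^*\|=(\beta\lambda)^n\quad\text{but}\quad\frac{\|\Delta T^nV-\Delta V^*\|}{(\beta\lambda)^n}\to\infty.$$

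## 4. Conclusion

In the maximum norm, the eigenvalue rate may appear only over long stretches of iterations, and a proof must track the policy through each stretch. In a seminorm fitted to the optimal transition matrix, the bound eventually holds at every iteration, and it is enough to know that the policy converges.

## Appendix: Proofs

I use one textbook fact, Schur triangularization: for any complex square matrix and any of its eigenvectors, there is a basis beginning with that eigenvector in which the matrix is upper triangular (Horn and Johnson (2013, Theorem 2.3.1)). The diagonal then lists the eigenvalues with multiplicity.

**Proof of Proposition 1.** Let $V_n\equiv T^nV$ and $e_n\equiv V_n-V^*$, and let $U_n$ be greedy for $V_n$.

*First, the error follows a linear recursion.* We have $T_{U^*}V_n\le V_{n+1}=T_{U_n}V_n$ and $T_{U_n}V^*\le V^*=T_{U^*}V^*$. Subtracting gives

$$\beta Q^*e_n\le e_{n+1}\le\beta Q(U_n)e_n.$$

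A number between two others is a convex combination of them. So $e_{n+1}=\beta P_ne_n$, where each row of $P_n$ is a convex combination of the corresponding rows of $Q^*$ and $Q(U_n)$. Since $P_n$ is stochastic, $\|e_n\|\le\beta^n\|e_0\|$. This is the first bound.

*Second, $P_n\to Q^*$.* Let $U$ be any limit point of $(U_n)$. Since $V_n\to V^*$, taking limits in $V_{n+1}=T_{U_n}V_n$ along a subsequence gives $V^*=T_UV^*$, so $U=U^*$. As $A^m$ is compact, $U_n\to U^*$. Hence $Q(U_n)\to Q^*$, and therefore $P_n\to Q^*$.

*Third, one seminorm controls all late iterations.* Since $Q^*\iota=\iota$, there is a basis $b_1=\iota,b_2,\dots,b_m$ of $\mathbb C^m$ with

$$Q^*b_j=\lambda_jb_j+\sum_{i<j}c_{ij}b_i\qquad(j\ge2).$$

Replacing each $b_j$ by $t^{j-1}b_j$ multiplies $c_{ij}$ by $t^{j-i}$. Taking $t>0$ small, we may therefore assume that $|\lambda_j|+\sum_{i<j}|c_{ij}|<\gamma$ for all $j\ge2$. Define the seminorm

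$$N(y_1b_1+\dots+y_mb_m)\equiv|y_2|+\dots+|y_m|.$$

Then $N(Q^*b_j)<\gamma$ for all $j\ge2$. By continuity, $N(P_nb_j)<\gamma$ for all $j\ge2$ once $n$ is large. Also $N(P_nb_1)=N(\iota)=0$. For such $n$, writing $e_n=\sum_jy_jb_j$ gives

$$N(e_{n+1})\le\beta\sum_{j=1}^m|y_j|\,N(P_nb_j)\le\beta\gamma\,N(e_n).$$

Thus $N(e_n)=O(\beta^n\gamma^n)$. Since $\Delta b_1=0$, we have $\|\Delta e_n\|\le N(e_n)\max_j\|\Delta b_j\|$, which gives the second bound.

For the final claim, suppose $Q^*$ is ergodic and let $j\ge2$. Then $(Q^*)^nb_j$ tends to a multiple of $b_1$, so its $b_j$-coordinate, $\lambda_j^n$, tends to zero. Hence $\lambda<1$. $\square$

**Proof of Proposition 2.** Let $A=[0,1/2]$, and define $h(a)\equiv(\beta/4)^{1/a}$ for $a>0$ and $h(0)\equiv0$. State 1 is absorbing, and action $a$ yields utility $-a$ there. In state 2, action $a$ yields utility $-h(a)$, and the process stays put with probability $1/2+a$.

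The function $h$ is continuous. It is also strictly convex, because $h''(a)=k(k-2a)h(a)/a^4>0$ on $(0,1/2]$, where $k\equiv\log(4/\beta)>1$. So every vector has a unique greedy policy. Since $T0=0$, we have $V^*=0$, $U^*=(0,0)$, and $\lambda=1/2$.

Take $V=(0,1)'$. Then $T_{U^*}^nV=(0,(\beta/2)^n)'$, which proves the first claim. Likewise $T^nV=(0,(\beta/2)^nw_n)'$, where $w_0=1$ and

$$w_{n+1}=\max_{a\in A}\big\{(1+2a)w_n-(2/\beta)^{n+1}h(a)\big\}.$$

The choice $a=0$ shows that $w_n\ge1$ for all $n$. For $n\ge2$, the choice $a=1/n$ then gives

$$w_{n+1}-w_n\ge 2/n-2^{1-n}/\beta.$$

The right side sums to infinity, so $w_n\to\infty$. $\square$
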